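\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\renewcommand{\P}[1]{\mathbf{P}\{#1\}}
\newcommand{\E}[1]{\mathbf{E}\!\left[#1\right]}
\newcommand{\fcfs}{\mathsf{FCFS}}
\newcommand{\nudge}{\mathsf{Nudge}}
\newcommand{\gain}{\mathsf{gain}}
\newcommand{\loss}{\mathsf{loss}}
\newcommand{\ssmall}{S_{\mathsf{small}}}
\newcommand{\slarge}{S_{\mathsf{large}}}
\newcommand{\psmall}{p_{\mathsf{small}}}
\newcommand{\plarge}{p_{\mathsf{large}}}

\title{Nudge Revisited:\\ A Short Proof of the Stochastic Improvement Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Nudge policy modifies First-Come First-Served (FCFS) by letting a small job overtake a large job that waits just ahead of it. Grosof, Yang, Scully, and Harchol-Balter proved that in a stable M/G/1 queue, a suitably tuned Nudge has a strictly smaller response time tail than FCFS at every positive threshold. Their theorem assumes that job sizes are continuous, light-tailed (class~I), and can be arbitrarily small. Their proof rests on the asymptotics of the waiting time density. Are those asymptotics needed?

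We show that they are not. It is enough that the density changes by at most a constant factor over a short distance, which follows in a few lines from memorylessness. The resulting proof covers every stable M/G/1 queue with arbitrarily small jobs, including those with discrete or heavy-tailed sizes, and it allows every job to be classified as small or large. For continuous class~I sizes, we also give short proofs of the explicit parameter conditions and the tail constant formula of Grosof et al.
\end{abstract}

\section{Introduction}

\subsection{The Case for Nudge}

When a small job overtakes a large one, the small job saves a lot of time and the large job loses only a little. Mean response time therefore improves. The effect on the tail $\P{T>t}$ of the response time $T$ is less clear, because even a short delay can carry the large job past the deadline~$t$.

Grosof, Yang, Scully, and Harchol-Balter~\cite{nudge} showed that limited overtaking can help at all deadlines at once. Consider a stable M/G/1 queue whose job size distribution is continuous, is of class~I, and has support reaching down to $0$. Their main theorem says that their policy, Nudge, can be tuned so that
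\[
  \P{T^\nudge>t}<\P{T^\fcfs>t}\qquad\text{for all } t>0.
\]

\subsection{The Case for a Local Argument}

The difficulty is that one tuning must work for every~$t$. Grosof et al.\ handle this by trapping the waiting time density between two multiples of the same exponential on the whole half-line. Yet a swap matters at deadline $t$ only if the work in the system is within two job sizes of~$t$. This suggests a question:
\begin{quote}
\emph{Can the theorem be proved by comparing the waiting time density only at nearby points?}
\end{quote}

\subsection{Our Answer: Nearby Levels Are Crossed at Comparable Rates}

It can. Suppose that a job of size $s$ overtakes a job of size~$\ell$. The swap makes the large job miss its deadline only if the work ahead of the pair lies in a window of length~$s$. It rescues the small job if that work, measured one arrival later, lies in an overlapping window of length~$\ell$. If the density of the work is comparable at nearby points, then the long window outweighs the short one once $s$ is small enough.

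Comparability has a simple cause. The density at a level is the rate at which the work crosses that level. After a downward crossing, there is a fixed chance that the work drains a little further and the next arrival then lifts it across every nearby level. This reasoning does not involve the tail of the job size distribution.

\subsection{Contributions and Roadmap}

\begin{itemize}
\item In Section~\ref{sec:existence}, we prove that Nudge can stochastically improve upon FCFS in any stable M/G/1 queue with arbitrarily small jobs. The proof starts from Lindley's equation and uses no transforms or limit theorems.
\item The same proof shows that, in such a queue, two size classes suffice if the cutoff is small. Extending the theorem to two classes was left open in the conclusion of~\cite{nudge}.
\item The theorem in~\cite{nudge} also names two inequalities that certify the parameters. In Section~\ref{sec:regime}, we prove this part as well, for continuous class~I sizes.
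\item In Section~\ref{sec:asymptotic}, we recover Nudge's tail constant for those same distributions.
\end{itemize}

\section{Prior Work}

\subsection{Stochastic Improvement: One Known Proof}

The only proof of the theorem that we know is the original~\cite[Theorems~4.1 and~4.2]{nudge}. It has four stages.
\begin{enumerate}
\item A coupling identifies the jobs that a swap moves across the deadline.
\item The waiting time density is bounded above and below by exponentials. This uses the dominant pole of its transform, the Final Value Theorem, and an integro-differential equation.
\item These bounds give a sufficient condition for improvement at one deadline.
\item An inequality for ratios of truncated products removes the dependence on the deadline, with three ranges of $t$ treated separately.
\end{enumerate}
We keep the first stage. Our Lemma~\ref{lem:swap} is their Lemma~5.1 in integral form, and we reprove it. To obtain stochastic improvement, we replace the other three stages by the short Lemmas~\ref{lem:ratio} and~\ref{lem:compare}. To recover their explicit inequalities, we also borrow their idea of substituting exponential bounds for the density. There, Lemma~\ref{lem:ratio} reduces the second stage to the classical tail estimate for the work, and a pointwise bound replaces the fourth.

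\subsection{Later Policies: Sharper Tail Constants}

Van Houdt~\cite{vanhoudt} analyzes Nudge-$K$ with two phase-type job classes and gives numerical evidence of stochastic improvement. Charlet and Van Houdt~\cite{nudgem,counterboost} minimize the tail constant over broad families of overtaking policies. Yu and Scully~\cite{boost} minimize it over all policies when sizes are known. These papers assume class~I sizes, and their optimality theorems concern $t\to\infty$. We know of no earlier proof that Nudge improves upon FCFS at every threshold with heavy-tailed sizes, or with two classes and general sizes.

\subsection{Level Crossing: A Classical Tool}

The interpretation of the waiting time density as a crossing rate is due to Brill and Posner~\cite{brill}. Grosof et al.\ use its differential form on a bounded interval. We use it to get a ratio bound that holds uniformly at all levels, in the spirit of a Harnack inequality. We derive the crossing identity that we need.

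\section{Model}

\subsection{Notation}

We study a stationary M/G/1 queue with arrival rate $\lambda$, job size $S>0$, and load $\rho=\lambda\E{S}\in(0,1)$. The scheduler knows each job's size. Write $s_{\min}$ for the infimum of the support of~$S$.

Let $W$ be the work that an arrival finds in the system. It is the same under all work-conserving policies, and it equals the FCFS waiting time. Let $S$ be that arrival's size, and let $A\sim\mathrm{Exp}(\lambda)$ be the time until the next arrival. Then $W$, $S$, and $A$ are independent, and stationarity gives Lindley's equation~\cite{lindley}:
\begin{equation}\label{eq:lindley}
  (W+S-A)^+\overset{d}{=}W.
\end{equation}

\subsection{The Waiting Time Density}

Put $Y=W+S$ and $X=Y-A$. Given $Y$, the density of $X$ at $w$ is
\[
  \lambda e^{-\lambda(Y-w)}\mathbf 1\{w<Y\}=\lambda\P{X\le w<Y\mid Y}.
\]
By \eqref{eq:lindley}, $W$ therefore has a density $f$ on $(0,\infty)$, which we take to be
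\begin{equation}\label{eq:crossing}
  f(w)=\lambda\P{X\le w<Y}=\lambda\P{W\le w<W+S},\qquad w\ge0.
\end{equation}
The two probabilities agree because, by \eqref{eq:lindley}, each equals $\P{Y>w}-\P{W>w}$. They describe a downward and an upward crossing of level~$w$, respectively.

\subsection{Scheduling Algorithm: Nudge}

Under $\nudge(x_1,x_2,x_3)$, a job is \emph{small} if its size is below $x_1$ and \emph{large} if its size lies in $[x_2,x_3)$. Jobs are served without preemption from the front of the queue. Arrivals join the back, with one exception. If a small arrival finds that the last waiting job is large and has never been swapped, it goes directly ahead of that job. We call this a \emph{swap}.

Let $\psmall$ and $\plarge$ be the probabilities of the two classes. We always take $s_{\min}<x_1\le x_2<x_3\le\infty$ and $\plarge>0$, so that both classes occur. Let $\ssmall$ and $\slarge$ be independent and distributed as $S$ conditioned on being small and large, respectively.

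\begin{definition}[Stochastic Improvement~\cite{nudge}]
Nudge \emph{stochastically improves upon} FCFS if $\P{T^\nudge>t}<\P{T^\fcfs>t}$ for every $t>s_{\min}$.
\end{definition}

\subsection{Class I Distributions}

This subsection is not needed for Theorem~\ref{thm:existence} or its proof.

Let $s^*=\sup\{u:\E{e^{uS}}<\infty\}$. The distribution of $S$ is \emph{class~I} if $s^*>0$ and $\E{e^{uS}}\to\infty$ as $u\uparrow s^*$. In that case $\E{e^{\theta S}}=(\lambda+\theta)/\lambda$ has a unique root $\theta\in(0,s^*)$. The classical Cram\'er--Lundberg theorem~\cite[Section~XIII.5]{asmussen}, which \cite{nudge} also takes as background, states that
\begin{equation}\label{eq:CL}
  \lim_{w\to\infty}e^{\theta w}\P{W>w}=C\quad\text{for some } C\in(0,\infty).
\end{equation}
When $S$ is continuous, so is the function $f$ in \eqref{eq:crossing}. Following~\cite{nudge}, let $g_{\max}$ and $g_{\min}$ be the supremum and infimum of $g(w)=e^{\theta w}f(w)$ over $w\ge0$. We abbreviate
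\[
  M=\frac{g_{\max}}{g_{\min}}\cdot\frac{\lambda+\theta}{\lambda},\qquad
  \alpha=\E{e^{\theta\ssmall}},\qquad
  \beta=\E{e^{\theta\slarge}}.
\]

\section{Main Results}

\subsection{Stochastic Improvement Needs No Tail Assumption}

Fix any $\delta\in(0,1/\lambda]$ with $\P{S>5\delta}>0$. Every sufficiently small $\delta$ qualifies. Define the positive constants
\[
  \eta=\P{2\delta\le A\le3\delta}\,\P{S>5\delta},\qquad c=\delta\,\eta\,\P{A\le\delta}.
\]

\begin{theorem}[Existence of Stochastic Improvement]\label{thm:existence}
For any job size distribution and any load $0<\rho<1$, $\nudge(x_1,x_2,x_3)$ stochastically improves upon FCFS whenever
\begin{equation}\label{eq:cond}
  x_1\le c\,\P{\slarge\ge\delta}.
\end{equation}
If $s_{\min}=0$, such parameters exist. One choice is $x_1=x_2=c\,\P{S\ge\delta}$ and $x_3=\infty$.
\end{theorem}

\subsection{The Class I Guarantees}

The next theorem combines Theorems~4.1 and~4.2 of~\cite{nudge}, with their hypotheses and constants unchanged.

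\begin{theorem}[Class I Improvement Regime]\label{thm:regime}
Let $S$ be continuous and class~I, and let $0<\rho<1$.
\begin{itemize}
\item[(a)] $\nudge(x_1,x_2,x_3)$ stochastically improves upon FCFS whenever
\begin{equation}\label{eq:regime}
  M<\frac{1-1/\beta}{1-1/\alpha}\qquad\text{and}\qquad x_1+x_3\le2x_2.
\end{equation}
\item[(b)] If $s_{\min}=0$, there are parameters that satisfy \eqref{eq:regime}.
\end{itemize}
\end{theorem}

We also obtain Theorem~4.3 and Corollary~4.4 of~\cite{nudge}, without computing the transform of Nudge's response time.

\begin{theorem}[Asymptotic Improvement]\label{thm:asymptotic}
Let $S$ be continuous and class~I, let $0<\rho<1$, and put $r=\lambda/(\lambda+\theta)$. The limit $C_\pi=\lim_{t\to\infty}e^{\theta t}\P{T^\pi>t}$ exists for $\pi\in\{\fcfs,\nudge\}$, and
\[
  1-\frac{C_\nudge}{C_\fcfs}=\psmall\,\plarge\,r\,\bigl(r\alpha(\beta-1)-\beta(\alpha-1)\bigr).
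\]
This is positive under \eqref{eq:regime}, and hence for some parameters if $s_{\min}=0$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:existence}: Existence of Stochastic Improvement}
\label{sec:existence}

Lemma~\ref{lem:swap} writes the effect of Nudge as a gain minus a loss. Lemma~\ref{lem:ratio} compares $f$ at nearby points, and Lemma~\ref{lem:compare} uses this to bound the loss by the gain.

\subsection{Intermediate Lemmas}

Fix $t>s_{\min}$. For sizes $0<s\le\ell$, define two windows and their probabilities:
\begin{align*}
  I(\ell,s)&=(t-\ell-s,\ t-\ell]\cap(0,\infty),\\
  D(\ell,s)&=(t-\ell-s,\ t-s]\cap(0,\infty),\\
  \loss(\ell,s)&=\P{A<W,\ W\in I(\ell,s)}=\int_{I(\ell,s)}\P{A<w}f(w)\,dw,\\
  \gain(\ell,s)&=\P{W-A\in D(\ell,s)}=\int_{D(\ell,s)}\E{f(v+A)}dv.
\end{align*}

\begin{lemma}[Effect of Swaps]\label{lem:swap}
We have
\[
  \P{T^\fcfs>t}-\P{T^\nudge>t}
  =\psmall\,\plarge\,\E{\gain(\slarge,\ssmall)-\loss(\slarge,\ssmall)}.
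\]
\end{lemma}

\begin{proof}
Run both policies on the same arrivals. If a job is still waiting when its successor arrives, the successor either swaps with it or lands behind it. In both cases no later job can overtake it. Swaps thus involve consecutive arrivals, and no job is in two swaps, since none is both small and large. A job that is in no swap waits for exactly the work it finds, as it does under FCFS.

Now consider a large job of size $\ell$ that finds work $W$ and is followed, a time $A$ later, by a small job of size~$s$. Up to ties of probability zero, they swap exactly when $A<W$. Their response times are then
\[
\begin{array}{l|cc}
 & \fcfs & \nudge\\ \hline
\text{large job} & W+\ell & W+\ell+s\\
\text{small job} & W-A+\ell+s & W-A+s
\end{array}
\]
So the large job is pushed above $t$ with probability $\loss(\ell,s)$, and the small job is brought from above $t$ to at most $t$ with probability $\gain(\ell,s)$. The two sizes are independent of each other and of $(W,A)$. By stationarity, the same calculation applies whether a tagged job is the first or the second member of the pair. Averaging over the sizes gives the formula.
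\end{proof}

\begin{lemma}[Nearby Levels]\label{lem:ratio}
If $v,w\ge0$ and $|v-w|\le2\delta$, then $f(v)\ge\eta f(w)$. In particular, $f>0$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
Given the downward crossing $\{X\le w<Y\}$, the undershoot $w-X=A-(Y-w)$ is $\mathrm{Exp}(\lambda)$ by memorylessness. If the undershoot lies in $[2\delta,3\delta]$, then $X$ lies in $[v-5\delta,v]$. So does $X^+$, because $v\ge0$. Since $X^+\overset{d}{=}W$, the two forms of \eqref{eq:crossing} give
\begin{align*}
  f(v)&\ge\lambda\,\P{S>5\delta}\,\P{v-5\delta\le W\le v}\\
      &\ge\lambda\,\P{S>5\delta}\,\P{2\delta\le A\le3\delta}\,\P{X\le w<Y}=\eta f(w).
\end{align*}
As $\P{W>0}>0$, the density is positive somewhere. Steps of length at most $2\delta$ carry positivity to every point.
\end{proof}

It follows that $\gain(\ell,s)>0$ whenever $s<t$. Because $t>s_{\min}$,
\begin{equation}\label{eq:positive}
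  \gain(\slarge,\ssmall)>0\quad\text{with positive probability.}
\end{equation}

\begin{lemma}[Loss versus Gain]\label{lem:compare}
If $0<s\le\ell$, then $\loss(\ell,s)\le(s/c)\,\gain(\max(\ell,\delta),s)$.
\end{lemma}

\begin{proof}
Let $\ell'=\max(\ell,\delta)$ and take any $w\in I(\ell,s)$. The interval $D(\ell',s)$ contains $w$ and has length $\min(\ell',t-s)\ge\min(\delta,w)$. Its points within distance $\delta$ of $w$ therefore also form an interval of length at least $\min(\delta,w)$. At each such point $v$, Lemma~\ref{lem:ratio} gives $\E{f(v+A)}\ge\P{A\le\delta}\,\eta f(w)$. Hence
\[
  \gain(\ell',s)\ \ge\ c\,\min(1,w/\delta)\,f(w)\ \ge\ c\,\P{A<w}f(w),
\]
where the last step uses $\P{A<w}\le\lambda w\le w/\delta$. Now integrate over $w\in I(\ell,s)$, an interval of length at most~$s$.
\end{proof}

\subsection{Main Proof}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Fix $s\in(0,x_1)$. The window $D(\ell,s)$ grows with $\ell$, so $\gain(\ell,s)$ is nondecreasing in~$\ell$. Therefore
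\[
  \E{\gain(\max(\slarge,\delta),s)}
  \le\E{\gain(\slarge,s)\mid\slarge\ge\delta}
  \le\frac{\E{\gain(\slarge,s)}}{\P{\slarge\ge\delta}}.
\]
With Lemma~\ref{lem:compare} and \eqref{eq:cond}, this gives $\E{\loss(\slarge,s)}\le(s/x_1)\,\E{\gain(\slarge,s)}$. By Lemma~\ref{lem:swap} and \eqref{eq:positive},
\[
  \P{T^\fcfs>t}-\P{T^\nudge>t}
  \ge\psmall\,\plarge\,\E{\Bigl(1-\frac{\ssmall}{x_1}\Bigr)\gain(\slarge,\ssmall)}>0.
\]

Finally, suppose $s_{\min}=0$, and take $x_1=x_2=c\,\P{S\ge\delta}$ and $x_3=\infty$. Then $0<x_1=x_2\le\delta$, so both classes occur and $\P{\slarge\ge\delta}\ge\P{S\ge\delta}$. Thus \eqref{eq:cond} holds.
\end{proof}

\section{Proof of Theorem~\ref{thm:regime}: Class I Improvement Regime}
\label{sec:regime}

For part~(a), we bound the net benefit of a swap from below by a function of the large job's size that has mean zero.

\begin{proof}[Proof of part (a)]
Fix $t>s_{\min}$. If $t\le x_2$, the window $I$ is empty for every large job, so Lemma~\ref{lem:swap} and \eqref{eq:positive} suffice. Assume $t>x_2$, and let $s$ be a small size and $\ell$ a large size.

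Put $\gamma=g_{\min}\lambda/(\lambda+\theta)$, which is positive because $M<\infty$. Then $\E{f(v+A)}\ge\gamma e^{-\theta v}$ and $f(w)\le M\gamma e^{-\theta w}$. The window $D(\ell,s)$ is the disjoint union of $I(\ell,s)$ and $((t-\ell)^+,t-s]$, and $I(\ell,s)$ is empty unless $\ell<t$. Since $M>1$,
\[
  \gain(\ell,s)-\loss(\ell,s)
  \ge\gamma\int_{(t-\ell)^+}^{t-s}e^{-\theta v}\,dv
   -\gamma(M-1)\mathbf 1\{\ell<t\}\int_{t-\ell-s}^{t-\ell}e^{-\theta w}\,dw.
\]
Evaluating the integrals and averaging over $s$ gives
\begin{equation}\label{eq:net}
  \E{\gain(\ell,\ssmall)-\loss(\ell,\ssmall)}\ge\frac{\gamma e^{-\theta t}}{\theta}\bigl(h(\ell)-\alpha\bigr),
\end{equation}
where
\[
  h(\ell)=\begin{cases}
    \bigl(1-(M-1)(\alpha-1)\bigr)e^{\theta\ell}&\text{if }\ell<t,\\
    e^{\theta t}&\text{if }\ell\ge t.
  \end{cases}
\]
In both cases $h(\ell)>(\alpha/\beta)e^{\theta\ell}$. For $\ell<t$, this is the first inequality of \eqref{eq:regime}, rearranged. For $\ell\ge t$, the second inequality gives
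\[
  (\alpha/\beta)e^{\theta\ell}\le e^{\theta(x_1-x_2+x_3)}\le e^{\theta x_2}<e^{\theta t}.
\]
Hence $\E{h(\slarge)}>(\alpha/\beta)\beta=\alpha$. Averaging \eqref{eq:net} over $\ell$ and applying Lemma~\ref{lem:swap} completes the proof.
\end{proof}

\begin{proof}[Proof of part (b)]
The function $m(w)=e^{\theta w}\P{w<W\le w+\delta}$ is continuous and positive on $[0,\infty)$. By \eqref{eq:CL}, it tends to $C(1-e^{-\theta\delta})>0$, so it lies between two positive constants. Lemma~\ref{lem:ratio} gives $\eta\delta\,g(w)\le m(w)\le(\delta/\eta)\,g(w)$. Thus $g$ also lies between two positive constants, and $M<\infty$.

Pick $y>0$ in the support of $S$, and set $x_2=0.9y$ and $x_3=1.1y$. For every $x_1\in(0,0.7y]$, both classes occur and $x_1+x_3\le2x_2$. As $x_1\downarrow0$, we have $\alpha\downarrow1$, while $M$ and $\beta>1$ stay fixed. So \eqref{eq:regime} holds for all sufficiently small~$x_1$.
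\end{proof}

\section{Proof of Theorem~\ref{thm:asymptotic}: Asymptotic Improvement}
\label{sec:asymptotic}

We take limits in Lemma~\ref{lem:swap}. Tail constants are likewise read off from the tail of the work in~\cite{vanhoudt,nudgem,counterboost}.

\begin{proof}
By \eqref{eq:CL}, there is a constant $K$ with $\P{W>y}\le Ke^{-\theta y}$ for all real~$y$. Note that $\E{e^{-\theta A}}=r$ and that $\P{A<w}\to1$ as $w\to\infty$. For fixed $\ell$ and $s$, \eqref{eq:CL} and dominated convergence therefore give, as $t\to\infty$,
\[
  e^{\theta t}\gain(\ell,s)\to Cr\,e^{\theta s}(e^{\theta\ell}-1),\qquad
  e^{\theta t}\loss(\ell,s)\to C\,e^{\theta\ell}(e^{\theta s}-1).
\]
Both left sides are at most $e^{\theta t}\P{W>t-\ell-s}\le Ke^{\theta(\ell+s)}$, which is integrable over the two sizes. Lemma~\ref{lem:swap} now yields
\[
  e^{\theta t}\bigl(\P{T^\fcfs>t}-\P{T^\nudge>t}\bigr)
  \to C\,\psmall\,\plarge\bigl(r\alpha(\beta-1)-\beta(\alpha-1)\bigr).
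\]
In the same way, $e^{\theta t}\P{W+S>t}\to C\,\E{e^{\theta S}}=C/r$, so $C_\fcfs=C/r$. Dividing gives the formula. It is positive exactly when $1/r<(1-1/\beta)/(1-1/\alpha)$, which \eqref{eq:regime} implies because $M\ge1/r$.
\end{proof}

\section{Conclusion}

In a stable M/G/1 queue with arbitrarily small jobs, the existence of a Nudge policy that stochastically improves upon FCFS comes down to one fact: the work crosses nearby levels at comparable rates. Light tails, continuity, and additional size classes are not needed. We used class~I sizes only for the conditions \eqref{eq:regime} and the tail constants, both of which are stated in terms of the decay rate~$\theta$.

Our constant $c$ is conservative. The simulations in~\cite{nudge} often show improvement with two classes and a cutoff near the mean job size, far above what \eqref{eq:cond} permits. Finding the exact range of improving cutoffs remains open.

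\end{document}
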